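\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Remark}{\vspace{3mm}\noindent{\bf Remark.} }
\newcommand{\Proof}{\vspace{3mm}\noindent{\bf Proof.} }
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\Sg}{Sg}
\def\a{\alpha}
\def\g{\gamma}
\def\e{\epsilon}
\def\l{\lambda}
\def\t{\tau}
\def\z{\zeta}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{{\mathsf T}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}

\begin{document}
\title{A short proof of the limit theorem near the origin for the
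discrete polynuclear growth model in a half space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sasamoto and Imamura on the
joint law of the heights near the origin of the discrete polynuclear
growth droplet in a half space. The limit is the orthogonal-unitary
transition when the source at the origin has strength $\g=1$, and the
symplectic-unitary transition for each fixed $0\le\g<1$. At the origin
itself, where the symplectic kernel diverges, we obtain an explicit
finite replacement. The proof rests on a finite Pfaffian which obeys
the same three-term recursion as the distribution function. It uses no
multi-layer model, no symmetric functions and no steepest descent paths.

\vspace{3mm}\noindent
[Keywords: polynuclear growth; half space; last passage percolation;
Pfaffian; Tracy-Widom distribution]
\end{abstract}

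\section{Introduction}
The polynuclear growth (PNG) model is one of the few models of a
randomly growing surface whose fluctuations can be computed exactly.
On the whole line, the rescaled surface of a PNG droplet converges to
the Airy process \cite{PS,Jo}. A wall changes the picture. Baik and
Rains \cite{BR} found that the height at the wall follows the GSE
Tracy-Widom law \cite{TW96} when the strength $\g$ of the source at the
wall is less than one, and the GOE law when $\g=1$.

Sasamoto and Imamura \cite{SI} determined the joint law of the heights
at several points near the wall. Their main results, Theorems 4.2
and 5.3 of \cite{SI}, treat $\g=1$ and $\g=0$. They express the limit
through the kernels of the orthogonal-unitary and symplectic-unitary
transitions of random matrix theory \cite{FNH}. The derivation goes
through a multi-layer model, the inverse of an infinite Toeplitz matrix
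with a singular symbol, and a saddle point calculation without tail
estimates.

Rigorous results of this type have since been obtained in two ways.
The first maps the model to a Pfaffian Schur process, computes the
correlation kernel of that process \cite{Ra,BoR,BBNV}, and applies the
method of steepest descent. This was done for exponential weights in
\cite{BBCS}, and for geometric weights, along a row of the lattice, in
\cite{BBNV,DY,DDY}. For $\g<1$ the wall needs a separate and long
argument, because the limiting points there are double; see
\cite[Section 5]{BBCS} and \cite{DSY}. The second way, due to Matetski,
Quastel and Remenik \cite{MQR} on the whole line, is to check that a
proposed formula solves the Kolmogorov equation. Chen and Zhang
\cite{CZ} did this for a Fredholm Pfaffian describing the continuous
time model in a half space, and Chen \cite{Ch} took its scaling limit.

In this article we prove the two theorems of \cite{SI} by elementary
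means. The idea of verifying a formula against the dynamics is that of
\cite{MQR,CZ}. The work \cite{CZ} is the closest to ours: it uses the
same antisymmetric boundary matrix, and also the linear response of a
Pfaffian to a perturbation of rank two. Our observation is that, for
the discrete droplet, one can use a \emph{finite} Pfaffian and remove
one nucleation at a time. The verification is then a three-term
recursion in one integer. The finite matrix is inverted by one residue,
and all limits are taken on circles. The difficulty at the wall for
$\g<1$ is removed by rewriting one sum. Apart from textbook linear
algebra and analysis, we quote only three classical integrals for the
Airy function.

Section \ref{model} fixes the notation and section \ref{kernel}
contains the exact formulas. The case $\g=1$ is proved in section
\ref{scaling}, and the case $0\le\g<1$ in section \ref{weak}.
Sections \ref{discussions} and \ref{conclusion} contain comments and a
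summary.

\section{Model}
\label{model}
Fix $0<q<1$ and $0\le\g\le1$, and put $\a=\sqrt q$. The height is
defined for $r\in\Z$ by $h(r,0)=0$ and
\begin{equation}
 h(r,t+1)=\max\{h(r-1,t),h(r,t),h(r+1,t)\}+\omega(r,t+1),
\end{equation}
and for real $r$ by $h(r,t)=h(\lfloor r\rfloor,t)$. Here
$\omega(i-j,i+j-1)=\omega_{(i,j)}=\omega_{(j,i)}$ for $i,j\ge1$, and
$\omega$ vanishes elsewhere. For $p=(i,j)$ with $i\ge j\ge1$ the
variables $\omega_p$ are independent, with
\begin{equation}
 \P[\omega_p=k]=(1-q_p)q_p^k\quad(k\ge0),\qquad
 q_p=\begin{cases}q,&i>j,\\ \g\a,&i=j.\end{cases}
\end{equation}

A \emph{site} is a point $p=(i,j)\ne(0,0)$ with $i\ge j\ge0$. We write
$p'=(i-1,j)$, $p''=(i,j-1)$ and $p^*=(j,i)$. The last passage times are
given by $G(i,0)=0$ and
\begin{equation}
\label{Grec}
 G(p)=\omega_p+\begin{cases}\max\{G(p'),G(p'')\},&i>j\ge1,\\
 G(p''),&i=j\ge1.\end{cases}
\end{equation}
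Extend $G$ by symmetry, and by zero outside the positive quadrant.
Since $G$ is nondecreasing in both coordinates, induction on $t$ shows
that $h(r,t)=G(i,j)$ when $i-j=r$ and $i+j\in\{t,t+1\}$. In particular
\begin{equation}
\label{hG}
 h(r,2N)=G\bigl(N+\lceil r/2\rceil,\,N-\lfloor r/2\rfloor\bigr).
\end{equation}

We regard sequences on $\Z$ as column vectors, with unit vectors
$\delta_x$ and generating functions $f(z)=\sum_xf(x)z^x$. The operator
with symbol $b(z)$ multiplies $f(z)$ by $b(z)$. Its $(x,y)$ entry is
$\oint b(z)z^{y-x}\,dz/z$, and its transpose has symbol $b(1/z)$.
\emph{All contour integrals include the factor $1/(2\pi\mathrm{i})$.}
Let $A$ be the operator with symbol $(1-\a)/(1-\a z)$, and let $\chi_g$
be the projection onto $\{x\le g\}$. For $p=(i,j)\in\Z^2$ and $g\in\Z$,
put
\begin{equation}
 R_p=A^j(A^\T)^{-i},\qquad \Pi_p(g)=R_p^{-1}\chi_gR_p .
\end{equation}
These operators are bounded on $\ell^1(\Z)$, uniformly in $g$.

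The source enters through the antisymmetric matrix
\begin{equation}
\label{eps}
 \e=\sum_{s<t}\g^{t-s-1}\,\delta_s\wedge\delta_t,
 \qquad\text{where } y\wedge\tilde y=y\tilde y^\T-\tilde yy^\T
 \text{ and } 0^0=1 .
\end{equation}
Its entries are bounded, so it is a continuous bilinear form on
$\ell^1(\Z)$. It is translation invariant, so it commutes with every
$R_p$. As $R_p^\T=R_{p^*}^{-1}$, we have
\begin{equation}
\label{inv}
 R_p^\T=R_p^{-1}\quad\text{and}\quad R_p^\T\e R_p=\e
 \qquad\text{if } p=(j,j).
\end{equation}

\section{Pfaffian Formula and Kernel}
\label{kernel}
A \emph{chain} is a sequence of sites $p_k=(i_k,j_k)$, $1\le k\le m$,
with $i_k$ nondecreasing and $j_k$ nonincreasing. We fix an even integer
$L\ge2$ and consider chains with all $i_k\le L$. Let $F$ be the
$\Z\times L$ matrix with columns $f_n=(A^\T)^n\delta_0$, $1\le n\le L$.
These columns are summable and supported on $x\le0$.

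\subsection{Finite Pfaffian}
\begin{proposition}
\label{pf}
For a chain $p_1,\dots,p_m$ and integers $g_1,\dots,g_m$, put
$M=\Pi_{p_1}(g_1)\cdots\Pi_{p_m}(g_m)$. Then
\begin{equation}
\label{pfformula}
 \Pf(F^\T M^\T\e MF)
 =\P[G(p_k)\le g_k,\ 1\le k\le m]\;\Pf(F^\T\e F).
\end{equation}
\end{proposition}

\Remark
The left hand side is modeled on the Pfaffians which count
non-intersecting paths with a free end \cite{dB,St}. The proof does not
use paths. It uses the fact that $\Pf(X+t\,y\wedge\tilde y)$ is an
affine function of $t$. Indeed, after a change of basis taking $y$ to
the first unit vector, $t$ occurs only in the first row and column.

\Proof
We use induction on the number of sites with $j\ge1$ which lie weakly
below and to the left of some $p_k$.

Suppose that there are none, so that all $j_k=0$ and all $G(p_k)=0$.
Each $R_{p_k}=(A^\T)^{-i_k}$ maps sequences supported on $x\le0$ to such
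sequences. Hence $\Pi_{p_k}(g_k)F=F$ whenever $g_k\ge0$, and
(\ref{pfformula}) holds if all $g_k\ge0$. Otherwise, let $k$ be the last
index with $g_k<0$. Since $R_{p_k}f_{i_k}=\delta_0$, we get
$Mf_{i_k}=0$, and both sides vanish.

For the induction step we may assume that the sites are distinct,
because $\Pi_p(g)\Pi_p(\tilde g)=\Pi_p(\min\{g,\tilde g\})$. Among the
sites of the chain with $j\ge1$, choose $p=(i,j)$ with the largest
$i+j$. No other site of the chain is weakly above and to the right of
$p$. We let the threshold $g$ at $p$ vary and keep the other thresholds
fixed. Write $P(g)$ for the probability in (\ref{pfformula}) and $Z(g)$
for the left hand side.

Replace $p$ by the pair $p',p''$ if $i>j$, and by $p''$ if $i=j$, giving
the new sites the threshold $g$. By the choice of $p$ the result is a
chain, and the induction hypothesis applies to it. Call the
corresponding quantities $\tilde P(g)$ and $\tilde Z(g)$. The variable
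$\omega_p$ is independent of the values of $G$ on the new chain. It
vanishes with probability $1-q_p$, and otherwise it has the law of
$1+\omega_p$. So (\ref{Grec}) gives
\begin{equation}
\label{Prec}
 P(g)=(1-q_p)\tilde P(g)+q_pP(g-1).
\end{equation}
We claim that also
\begin{equation}
\label{Zrec}
 Z(g)=(1-q_p)\tilde Z(g)+q_pZ(g-1).
\end{equation}
Granting this, the function $\beta(g)=Z(g)-P(g)\Pf(F^\T\e F)$ satisfies
$\beta(g)=q_p\beta(g-1)$ for all $g\in\Z$. It is bounded and $q_p<1$, so
it vanishes, as required.

To prove (\ref{Zrec}) it suffices to show that $Z(g-1)$, $Z(g)$ and
$\tilde Z(g)$ are the values of one affine function at $0$, $1$ and
$1/(1-q_p)$. Put $e_t=A^\T\delta_t$, so that $e_t(x)=(1-\a)\a^{t-x}$ for
$x\le t$ and $e_t(x)=0$ for $x>t$. Then
\begin{equation}
\label{memory}
 \chi_ge_t=e_t\quad(t\le g),\qquad
 \chi_ge_t=\a^{t-g}e_g\quad(t\ge g).
\end{equation}

\emph{The case $i>j$.} Since $R_p=AR_{p''}$ and $R_{p'}=A^\T R_p$,
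\[
 \Pi_p(g)=R_{p'}^{-1}(A^\T\chi_gA)R_{p''},\qquad
 \Pi_{p'}(g)\Pi_{p''}(g)=R_{p'}^{-1}(\chi_gA^\T A\chi_g)R_{p''}.
\]
Put $C_g=A^\T\chi_gA=\sum_{t\le g}e_te_t^\T$. By (\ref{memory}),
\begin{equation}
\label{bulkmove}
 C_g=C_{g-1}+e_ge_g^\T,\qquad
 \chi_gA^\T A\chi_g=C_{g-1}+\frac{e_ge_g^\T}{1-q}.
\end{equation}
The three operators $M$ in question therefore have the form
$M_0+t\,y\tilde y^\T$, with $t=0$, $1$, $1/(1-q)$. Since $y^\T\e y=0$,
we have $M^\T\e M=M_0^\T\e M_0+t\,(M_0^\T\e y)\wedge\tilde y$, and the
Pfaffian is affine in $t$.

\emph{The case $i=j$.} Now $p$ is the first site of the chain, so
$\Pi_p(g)$ stands next to $\e$. By (\ref{inv}) and $R_p=AR_{p''}$,
\[
 \Pi_p(g)^\T\e\,\Pi_p(g)=R_{p''}^\T(A^\T\chi_g\e\chi_gA)R_{p''},\qquad
 \Pi_{p''}(g)^\T\e\,\Pi_{p''}(g)=R_{p''}^\T(\chi_gA^\T\e A\chi_g)R_{p''}.
\]
Put $C_g=A^\T\chi_g\e\chi_gA=\sum_{s<t\le g}\g^{t-s-1}e_s\wedge e_t$ and
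$y=\sum_{s<g}\g^{g-s-1}e_s$. By (\ref{memory}) and $e_g\wedge e_g=0$,
\begin{equation}
\label{wallmove}
 C_g=C_{g-1}+y\wedge e_g,\qquad
 \chi_gA^\T\e A\chi_g=C_{g-1}+\frac{y\wedge e_g}{1-\g\a}.
\end{equation}
This proves (\ref{Zrec}) in the second case as well.
\qed

\subsection{Inverse Matrix}
For a sequence $y$ put $\hat y(w)=\sum_xy(x)w^{-x}$. Then
$y^\T f=\oint\hat y(w)f(w)\,dw/w$ on any circle where both series
converge absolutely. If $\g<1$, summing the geometric series in
(\ref{eps}) gives, near the unit circle,
\begin{equation}
\label{sigma}
 \widehat{\e y}(w)=\sigma(w)\hat y(w),\qquad
 \sigma(w)=\frac{w^2-1}{(w-\g)(1-\g w)}.
\end{equation}

\begin{lemma}
\label{inverse}
The matrix $F^\T\e F$ is invertible. The generating function
$\sum_{x,y}Q(x,y)z^xw^y$ of the matrix $Q=F(F^\T\e F)^{-1}F^\T$ is
\begin{equation}
\label{Q}
 Q(z,w)=\frac{zw(z-\g)(w-\g)}{(z^2-1)(w^2-1)}
 \left[\frac{z-w}{zw-1}\bigl(1-B(z)B(w)\bigr)+B(z)-B(w)\right],
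\end{equation}
where
\[
 B(z)=\left(\frac{1-\a z}{z-\a}\right)^L\frac{1-\g z}{z-\g}.
\]
\end{lemma}

\Proof
Define $Q$ by (\ref{Q}). It suffices to show that $Q=FQ_0F^\T$ for some
$L\times L$ matrix $Q_0$, and that $Q\e F=F$. As (\ref{Q}) is a
polynomial in $\g$, we may assume $\g<1$ and obtain $\g=1$ by
continuity.

The functions $f_n(z)=((1-\a)z/(z-\a))^n$ span the space of rational
functions which vanish at $0$, are bounded at infinity, and have no pole
except one of order at most $L$ at $\a$. We have $B(z)B(1/z)=1$ and,
since $L$ is even, $B(\pm1)=\pm1$. So the bracket in (\ref{Q}) is
regular at $z=1/w$ and vanishes at $z=\pm1$. It follows that
$Q(\cdot,w)$ lies in this space. By antisymmetry so does $Q(z,\cdot)$,
and therefore $Q=FQ_0F^\T$.

Next, let $f=f_n$ and $|z|>1$. By (\ref{sigma}),
\[
 (Q\e f)(z)=\frac{z(z-\g)}{z^2-1}
 \oint\left[\frac{z-w}{zw-1}\bigl(1-B(z)B(w)\bigr)+B(z)-B(w)\right]
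 \frac{f(1/w)}{1-\g w}\,dw
\]
on a circle of radius slightly larger than one. Here
$f(1/w)=((1-\a)/(1-\a w))^n$. The terms containing $B(w)$ are analytic
outside the circle and are $O(w^{-2})$, so they contribute nothing. The
other terms have one pole inside the circle, at $w=1/z$, with residue
$(z^2-1)f(z)/(z(z-\g))$. Hence $Q\e f=f$.
\qed

\subsection{Kernel}
For a chain $p_1,\dots,p_m$ and $x\in\Z$, put
\begin{equation}
 \phi_{k,x}=R_{p_k}^\T\delta_x,\qquad
 \psi_{k,x}=R_{p_k}^{-1}\delta_x,\qquad
 \theta_{k,x}=\e\psi_{k,x}.
\end{equation}
We define matrices indexed by the pairs $(k,x)$. Their entries at
$(k,x;l,y)$ are
\begin{gather}
 T=1_{k<l}\,\phi_{k,x}^\T\psi_{l,y},\qquad
 E=\theta_{k,x}^\T\psi_{l,y},\\
 \label{SDI}
 S=\phi_{k,x}^\T Q\theta_{l,y}-T,\qquad
 D=\phi_{k,x}^\T Q\phi_{l,y},\qquad
 I=E-\theta_{k,x}^\T Q\theta_{l,y}.
\end{gather}
Note that $E$ is antisymmetric.

\begin{proposition}
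\label{det}
Let $K_n$ be the restriction of
$K=\begin{bmatrix}S&D\\ I&S^\T\end{bmatrix}$
to the pairs $(k,x)$ with $g_k<x\le n$. Then
\begin{equation}
 \P[G(p_k)\le g_k,\ 1\le k\le m]^2=\lim_{n\to\infty}\det(1-K_n).
\end{equation}
\end{proposition}

\Remark
The passage from a product of projections to an extended kernel is a
familiar one; see \cite{PS,Jo,BCR}, and \cite{TW98,SI} for matrix
kernels. Here all the determinants are finite.

\Proof
Let $\Phi_k,\Psi_k,\Theta_k$ be the matrices with columns
$\phi_{k,x},\psi_{k,x},\theta_{k,x}$, $g_k<x\le n$. Put
$\Pi_k=1-\Psi_k\Phi_k^\T$, $M_k=\Pi_k\cdots\Pi_m$ and $M_{m+1}=1$. As
$n\to\infty$, $\Pi_k$ tends strongly to $\Pi_{p_k}(g_k)$ on
$\ell^1(\Z)$. By Proposition \ref{pf}, the squared probability is the
limit of
\begin{equation}
\label{ratio}
 \frac{\det F^\T(\e-W)F}{\det F^\T\e F},\qquad
 W=\e-M_1^\T\e M_1=\sum_{k=1}^mM_{k+1}^\T(\e-\Pi_k^\T\e\Pi_k)M_{k+1}.
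\end{equation}
The middle factors are
\begin{equation}
\label{middle}
 \e-\Pi_k^\T\e\Pi_k
 =\Theta_k\Phi_k^\T-\Phi_k\Theta_k^\T+\Phi_kE_{kk}\Phi_k^\T .
\end{equation}
Put $\Xi_k=M_{k+1}^\T\Phi_k$. Summing
$M_l^\T-M_{l+1}^\T=-\Xi_l\Psi_l^\T$ gives
$M_{k+1}^\T=1-\sum_{l>k}\Xi_l\Psi_l^\T$, and hence
\[
 \Xi_k=\Phi_k-\sum_{l>k}\Xi_l(T_{kl})^\T,\qquad
 M_{k+1}^\T\Theta_k=\Theta_k-\sum_{l>k}\Xi_l(E_{kl})^\T .
\]
Write $\Phi=[\Phi_1\cdots\Phi_m]$, and likewise $\Theta$ and $\Xi$. We
obtain $\Phi=\Xi(1+T^\T)$ and
\[
 W=[\,\Xi\ \ \Theta\,]\,\Omega\,[\,\Xi\ \ \Theta\,]^\T,\qquad
 \Omega=\begin{bmatrix}E&-1\\1&0\end{bmatrix},\qquad
 \Omega^{-1}=\begin{bmatrix}0&1\\-1&E\end{bmatrix}.
\]
Since $\det\Omega=1$ and $\det(1-XY)=\det(1-YX)$, the ratio in
(\ref{ratio}) equals
$\det(\Omega^{-1}-[\,\Xi\ \ \Theta\,]^\T Q[\,\Xi\ \ \Theta\,])$.
Multiply the first block row on the left by $1+T$, and the first block
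column on the right by $1+T^\T$. Both factors have determinant one, and
we get
\[
 \det\begin{bmatrix}-D&1-S\\-(1-S^\T)&I\end{bmatrix}.
\]
Exchanging the block columns and changing the sign of the second block
row turns this into $\det(1-K_n)$.
\qed

\section{Scaling Limit}
\label{scaling}
The scaled height of \cite{SI} is
\begin{equation}
 H_N(\t)=\frac{h(2cN^{2/3}\t,2N)-aN}{\Delta}+\t^2,\qquad
 \Delta=dN^{1/3},
\end{equation}
where
\[
 a=\frac{2\a}{1-\a},\qquad d=\frac{\a^{1/3}(1+\a)^{1/3}}{1-\a},\qquad
 c=\frac{(1+\a)^{2/3}}{\a^{1/3}}.
\]
Fix $0\le\t_1<\dots<\t_m$ and real numbers $s_1,\dots,s_m$, and put
\begin{equation}
 P_N=\P[H_N(\t_1)\le s_1,\dots,H_N(\t_m)\le s_m].
\end{equation}
By (\ref{hG}), for large $N$ this is the probability of section
\ref{kernel}, with $L=2N$ and
\[
 p_k=\bigl(N+\lceil r_k/2\rceil,N-\lfloor r_k/2\rfloor\bigr),\quad
 r_k=\lfloor2cN^{2/3}\t_k\rfloor,\quad
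 g_k=\lfloor aN+\Delta(s_k-\t_k^2)\rfloor\ge0 .
\]
In an entry $(k,x;l,y)$ of the kernel we write $x=aN+\Delta X$ and
$y=aN+\Delta Y$. Thus $X$ and $Y$ are bounded below, and limits are taken
along lattice points for which they converge. The positive constants
$C,c_1,c_2,\dots$ do not depend on $N,x,y$.

\subsection{Generating Functions}
From the definitions,
\begin{equation}
\label{hats}
 \hat\phi_{k,x}(w)=R_{p_k}(w)w^{-x},\qquad
 \hat\psi_{k,x}(w)=R_{p_k^*}(w)w^{-x}.
\end{equation}
If $\g<1$, then $\hat\theta=\sigma\hat\psi$. If $\g=1$, then
$\e(s,t)=\sgn(t-s)$ and $\theta$ does not decay. Since
$\sum_t\psi(t)=1$, in this case we have
\begin{equation}
 \theta=\one+\theta^\circ,\qquad
 \theta^\circ(t)=-\psi(t)-2\sum_{s<t}\psi(s),\qquad
 \hat\theta^\circ=\frac{1+w}{1-w}\,\hat\psi=\sigma\hat\psi,
\end{equation}
where $\one$ is the constant sequence. These series converge in an
annulus $1<|w|<1+c_1$, and we integrate over a circle in it.

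Let $y,\tilde y$ be any of the vectors $\phi$ and $\theta$, with
$\theta^\circ$ in place of $\theta$ if $\g=1$. The poles of $\hat y$ in
$|w|>1$ are cancelled by the zeros of $B$, and $\hat y(w)=O(1/w)$ at
infinity. On expanding a contour to infinity we see that the terms of
(\ref{Q}) containing $B$ contribute nothing. Thus
\begin{equation}
\label{double}
 y^\T Q\tilde y=\oint\!\!\oint\hat y(z)\,\hat{\tilde y}(w)\,
 \varrho(z,w)\,dz\,dw,\qquad
 \varrho(z,w)=\frac{(z-\g)(w-\g)(z-w)}{(z^2-1)(w^2-1)(zw-1)}.
\end{equation}
The function $\varrho$ is the one known from the Pfaffian Schur process
\cite{Ra,BoR,BBNV}. For $\g=1$, (\ref{Q}) gives
$Q(z,1)=z(1+B(z))/(z+1)$. By the same argument and antisymmetry,
\begin{equation}
\label{single}
 y^\T Q\one=-\one^\T Qy=\oint\frac{\hat y(z)}{z+1}\,dz,\qquad
 \one^\T Q\one=0 .
\end{equation}

\subsection{Asymptotics}
We substitute $z=e^{\z/\Delta}$ and $w=e^{\eta/\Delta}$, with
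$|\mathrm{Im}\,\z|,|\mathrm{Im}\,\eta|\le\pi\Delta$.

\begin{lemma}
\label{asy}
Let $\rho$ be a sufficiently large constant. As $N\to\infty$ we have, on
$\mathrm{Re}\,\z=\rho$,
\begin{equation}
\label{cubic}
 R_{p_k}(z)z^{-aN}\to e^{\z^3/3-\t_k\z^2},\qquad
 R_{p_k^*}(z)z^{-aN}\to e^{\z^3/3+\t_k\z^2},
\end{equation}
and, on $|\mathrm{Re}\,\z|\le\rho$,
\begin{equation}
\label{gauss}
 \frac{R_{p_k}(z)}{R_{p_l}(z)}\to e^{(\t_l-\t_k)\z^2}\quad(k<l),\qquad
 \frac{R_{p_k^*}(z)}{R_{p_l}(z)}\to e^{(\t_k+\t_l)\z^2}
 \quad(\t_k+\t_l>0).
\end{equation}
For large $N$, all four functions are bounded there by
$Ce^{-c_2(\mathrm{Im}\,\z)^2}$.
\end{lemma}

\Proof
Put $\kappa(t)=\log((1-\a)/(1-\a e^t))$. Then $\kappa'(0)=a/2$,
$\kappa''(0)=d^2/c$ and $\kappa'''(0)=d^3$. For $i,j=O(N)$,
\[
 \log R_{(i,j)}(e^t)=j\kappa(t)-i\kappa(-t)
 =(i+j)\Bigl(\frac{at}2+\frac{d^3t^3}6\Bigr)
 +(j-i)\frac{d^2t^2}{2c}+O(Nt^4).
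\]
In (\ref{cubic}) we have $i+j=2N+O(1)$ and
$j-i=\mp2cN^{2/3}\t_k+O(1)$. The ratios in (\ref{gauss}) are of the form
$R_{(i,j)}$, where both $-i$ and $j$ equal
$cN^{2/3}(\t_l\mp\t_k)+O(1)$. Setting $t=\z/\Delta$ gives the four
limits, uniformly for bounded $\z$.

For the bound, write $t=b+\mathrm{i}\vartheta$, $s=\sin^2(\vartheta/2)$
and $\Lambda(b)=\frac12\log(1+4\kappa''(b)s)$. From
$|1-\a e^t|^2=(1-\a e^b)^2+4\a e^bs$ we get
$\mathrm{Re}\,\kappa(t)=\kappa(b)-\Lambda(b)$. Therefore
\[
 \log\frac{|R_{(i,j)}(e^t)|}{R_{(i,j)}(e^b)}
 =-j\Lambda(b)+i\Lambda(-b)
 =-j\bigl(\Lambda(b)-\Lambda(-b)\bigr)+(i-j)\Lambda(-b).
\]
For $b$ near $0$, both $\Lambda(b)$ and $\Lambda'(b)$ lie between two
positive constant multiples of $s$. In the case (\ref{gauss}), the middle
expression is at most $-c_3\Delta^2s$. In the case (\ref{cubic}) we have
$b=\rho/\Delta$, and the last expression is at most
$-(c_4\rho-c_5)\Delta^2s$, with $c_4,c_5$ independent of $\rho$. Take
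$\rho>c_5/c_4$ and use $\Delta^2s\ge(\mathrm{Im}\,\z)^2/\pi^2$.
\qed

\vspace{3mm}
We fix such a $\rho$, larger than $\t_m$ and $2m+1$. To identify the
limits we use three classical integrals. For $|\t|<\rho$,
\begin{equation}
\label{airy1}
 \cA_\t(X):=\int_{\rho+\mathrm{i}\R}e^{\z^3/3+\t\z^2-X\z}\,d\z
 =e^{\t X+2\t^3/3}\Ai(X+\t^2).
\end{equation}
With $\cN_\t(X)=(4\pi\t)^{-1/2}e^{-X^2/(4\t)}$, the other two are
\begin{equation}
\label{airy2}
 \int_\R\cA_\t=1\quad(\t>0),\qquad
 \int_\R\cA_\t(X+\l)\cA_{\tilde\t}(Y+\l)\,d\l=\cN_{\t+\tilde\t}(X-Y)
 \quad(\t+\tilde\t>0).
\end{equation}
They are the Laplace transforms of one Airy function and of a product of
two; for the latter see \cite[Lemma 2.6]{Ok}. For the entry $(k,x;l,y)$
we put
\begin{equation}
\label{uv}
 u=\cA_{-\t_k}(X+\cdot),\quad v=\cA_{\t_k}(X+\cdot),\quad
 \tilde u=\cA_{-\t_l}(Y+\cdot),\quad\tilde v=\cA_{\t_l}(Y+\cdot).
\end{equation}
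For an interval $J$ we define
\begin{equation}
 \Wr_J(f,\tilde f)=\int_J(f\tilde f'-f'\tilde f),\qquad
 \Sg_J(f,\tilde f)=\int_J\!\int_J\sgn(\mu-\l)f(\l)\tilde f(\mu)\,d\l\,d\mu .
\end{equation}
The subscripts $+$ and $-$ stand for $(0,\infty)$ and $(-\infty,0)$.

In (\ref{double}) and (\ref{single}) we take the circles
$\mathrm{Re}\,\z=\mathrm{Re}\,\eta=\rho$. On them $\Delta|z-1|$,
$\Delta|zw-1|$ and $|\z||z+1|$ are bounded below, and
$\Delta|z-1|\le C|\z|$; the same holds for $w$. So the rational factors,
scaled as in (\ref{rat1}) and (\ref{rat4}) below, are bounded by
polynomials in $|\z|$ and $|\eta|$. By Lemma \ref{asy} we may pass to the
limit under the integral signs. Moreover the scaled double integrals are
$O(e^{-\rho(X+Y)})$, and the scaled single integrals are
$O(e^{-\rho X})$.

The limits are read off from (\ref{airy1}), which writes each function in
(\ref{uv}) as a superposition of exponentials $e^{-\z\l}$. Evaluating
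the bilinear forms on $f=e^{-\z\l}$ and $\tilde f=e^{-\eta\l}$ shows that
factors in the integrand translate as
\begin{equation}
\label{dict}
\begin{aligned}
 \frac1{\z+\eta}&\mapsto\int_+f\tilde f,&
 \frac1\eta&\mapsto f(0)\int_+\tilde f,\\
 \frac{\z-\eta}{\z+\eta}&\mapsto\Wr_+(f,\tilde f),\qquad&
 \frac{\z-\eta}{\z\eta(\z+\eta)}&\mapsto\Sg_+(f,\tilde f).
\end{aligned}
\end{equation}

For $k<l$ the block $T_{kl}$ has the symbol $R_{p_k}/R_{p_l}$. Using
(\ref{gauss}) on $\mathrm{Re}\,\z=\rho\sgn(X-Y)$, and then (\ref{airy2}),
we get
\begin{equation}
\label{Tlim}
 \Delta T\to\cN_{\t_l-\t_k}(X-Y)=\int_\R u\tilde v,\qquad
 |\Delta T|\le Ce^{-\rho|X-Y|}.
\end{equation}

The following standard lemma passes from the entries to the determinant.
As in \cite{SI}, the Fredholm determinant of a matrix kernel is defined
by its series of principal minors, with a sum over the two components.

\begin{lemma}
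\label{had}
Let $\nu>0$ possibly depend on $N$. Suppose that $\Delta S$, $\nu^2D$ and
$\Delta^2\nu^{-2}I$ converge for $X\ne Y$, and that
\begin{equation}
\label{bounds}
 |\Delta S|\le Ce^{-\rho X}+C1_{k<l}e^{-\rho|X-Y|},\qquad
 |\nu^2D|\le Ce^{-\rho(X+Y)},\qquad|\Delta^2\nu^{-2}I|\le C .
\end{equation}
Let $K_\infty$ be the matrix kernel formed from the limits. Then $P_N^2$
converges to the Fredholm determinant $\det(1-K_\infty)$ on
$\{(k,X):X>s_k-\t_k^2\}$.
\end{lemma}

\Proof
Conjugate $K$ by
$\mathrm{diag}(\nu\Delta^{-1/2}e^{2kX},\,\nu^{-1}\Delta^{1/2}e^{-2kX})$.
Every entry is then at most $C\Delta^{-1}e^{-X-Y}$ in modulus. For the
term with $k<l$ this follows from
$e^{-\rho|X-Y|}\le e^{-(2k+1)(X-Y)}$, and for the other terms it is
immediate. Expand $\det(1-K_n)$ in principal minors. By Hadamard's
inequality, a minor of order $r$ is at most
$r^{r/2}\prod_{i=1}^rC\Delta^{-1}e^{-2X_i}$, and it carries the
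coefficient $(-1)^r/r!$. Regard the sums over $x$ as integrals of step
functions. Dominated convergence allows us to let first $n\to\infty$ and
then $N\to\infty$ term by term, and Proposition \ref{det} gives the
claim.
\qed

\subsection{Near the Origin}
For two points $(\t,\xi)$ and $(\tilde\t,\tilde\xi)$, put
\begin{equation}
\label{uvthm}
 u(\l)=e^{-\t\l}\Ai(\xi+\l),\qquad v(\l)=e^{\t\l}\Ai(\xi+\l),
\end{equation}
and define $\tilde u,\tilde v$ likewise. The limiting kernels have the
form
\[
 \cK_\beta(\t,\xi;\tilde\t,\tilde\xi)=
 \begin{bmatrix}
 \cS_\beta(\t,\xi;\tilde\t,\tilde\xi)&\cD_\beta(\t,\xi;\tilde\t,\tilde\xi)\\
 \cI_\beta(\t,\xi;\tilde\t,\tilde\xi)&\cS_\beta(\tilde\t,\tilde\xi;\t,\xi)
 \end{bmatrix},\qquad\beta=1,4,
\]
and $\cG$ denotes multiplication by $-1_{\xi>s_k}$ at $\t=\t_k$.

\begin{theorem}
\label{orth}
Let $\g=1$ and $0\le\t_1<\dots<\t_m$. Then
$P_N\to\sqrt{\det(1+\cK_1\cG)}$, where
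\begin{gather*}
 \cS_1=\int_+u\tilde v+\frac12u(0)\int_-\tilde v
 -1_{\t<\tilde\t}\int_\R u\tilde v,\\
 \cD_1=\frac14\Wr_+(u,\tilde u),\qquad\cI_1=\Sg_-(v,\tilde v).
\end{gather*}
When $\t$ or $\tilde\t$ is zero, the integrals over $(-\infty,0)$ need
not converge absolutely. They are understood as limits from positive
values.
\end{theorem}

\Remark
This is Theorem 4.2 of \cite{SI}. For $m=1$ and $\t_1=0$, the expressions
(\ref{S1}) and (\ref{I1}) below give the GOE kernel of \cite{TW96} in the
form of \cite[Lemma 2.6]{BBCS}, up to a constant conjugation. The limit
is then $F_1(s_1)$.

\Proof
Put $\xi=X+\t^2$ and $\Gamma=e^{\t\xi-\t^3/3}$. By (\ref{airy1}), the
functions $u$ and $v$ of (\ref{uv}) are those of (\ref{uvthm}) multiplied
by $\Gamma^{-1}$ and $\Gamma$. The entries of $\cK_1$ are bilinear in
these functions, so the change conjugates the kernel by
$\mathrm{diag}(\Gamma^{-1},\Gamma)$. We may therefore use (\ref{uv}).

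We apply Lemma \ref{had} with $\nu=\Delta$. For $\g=1$,
\begin{equation}
\label{rat1}
 \varrho(z,w)\to\frac{\z-\eta}{4(\z+\eta)},\qquad
 \frac{\sigma(w)}\Delta\to-\frac2\eta,\qquad\frac1{z+1}\to\frac12 .
\end{equation}
The product of the first two limits is $1/(\z+\eta)-1/(2\eta)$. Since
$dz=z\,d\z/\Delta$, formulas (\ref{double}), (\ref{single}) and
(\ref{dict}) give
\begin{align}
 \Delta^2\phi_{k,x}^\T Q\phi_{l,y}&\to\frac14\Wr_+(u,\tilde u),\\
 \label{S1}
 \Delta\phi_{k,x}^\T Q\theta_{l,y}
 &\to\int_+u\tilde v+\frac12u(0)\Bigl(1-\int_+\tilde v\Bigr),\\
 \theta_{k,x}^\T Q\theta_{l,y}
 &\to\Sg_+(v,\tilde v)-\int_+v+\int_+\tilde v .
\end{align}

It remains to treat $E$. We have $E=\sum_tU(x,t)\sgn(t-y)$, where
$U=R_{p_k^*}R_{p_l}^{-1}$. This is a product of nonnegative powers of $A$
and $A^\T$, so it is the transition matrix of a random walk, and
$|E|\le1$. If $\t_k+\t_l>0$, then (\ref{gauss}) on $\mathrm{Re}\,\z=0$
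says that the characteristic function of the scaled walk converges to
that of $\cN_{\t_k+\t_l}$. Hence
\begin{equation}
\label{I1}
 I\to\int_\R\sgn(t)\,\cN_{\t_k+\t_l}(X-Y-t)\,dt
 -\Sg_+(v,\tilde v)+\int_+v-\int_+\tilde v .
\end{equation}
If $\t_k=\t_l=0$, then $U=1$ and the first term is $\sgn(X-Y)$. With
(\ref{Tlim}), all the hypotheses of Lemma \ref{had} are now verified.

We finally compare the limits with the statement. Let $\t_k,\t_l>0$. By
(\ref{airy2}), $1-\int_+\tilde v=\int_-\tilde v$, so $\Delta S\to\cS_1$.
Again by (\ref{airy2}), the first term of (\ref{I1}) is
$\Sg_\R(v,\tilde v)$. Splitting the plane into quadrants and using
$\int_\R v=\int_\R\tilde v=1$ gives
\[
 \Sg_\R(v,\tilde v)=\Sg_-(v,\tilde v)+\Sg_+(v,\tilde v)
 -\int_+v+\int_+\tilde v,
\]
so $I\to\cI_1$. For $X\ne Y$, the expressions (\ref{S1}) and (\ref{I1})
are continuous as $\t_k$ or $\t_l$ decreases to zero. This settles the
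remaining cases.
\qed

\section{Model with a Weak Source or without Source}
\label{weak}
We now fix $0\le\g<1$ and keep the notation (\ref{uvthm}).

\begin{theorem}
\label{symp}
Let $0\le\g<1$ and $0\le\t_1<\dots<\t_m$. Then
$P_N\to\sqrt{\det(1+\cK_4\cG)}$, where
\begin{gather*}
 \cS_4=\int_+u\tilde v-\frac12\tilde v(0)\int_+u
 -1_{\t<\tilde\t}\int_\R u\tilde v,\\
 \cD_4=\frac14\Sg_+(u,\tilde u),\qquad\cI_4=\Wr_-(v,\tilde v).
\end{gather*}
At the origin the kernel is defined as follows. If $\t=0$, then $v$ is
replaced by $v/2$, and if $\tilde\t=0$, then $\tilde v$ is replaced by
$\tilde v/2$. If $\t=\tilde\t=0$, then in addition the divergent form
$\Wr_-$ is replaced by $-\Wr_+$.
\end{theorem}

\Remark
For $\g=0$ and $\t_1>0$ this is Theorem 5.3 of \cite{SI}. We have
corrected two misprints of the arXiv text: the second term of
$\tilde\cS_4$, whose right form is fixed by the contour integral in the
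proof there, and a missing exponential in $\cD_4$. As observed in
\cite{BBCS}, the formula of \cite{SI} is undefined for $\t_1=0$, so some
rule at the origin is needed. For $m=1$ and $\t_1=0$, our entries
$(\cD_4,\cS_4,-\cI_4)$ are, by (\ref{dict}), the entries
$(K_{11},K_{12},K_{22})$ of the GSE kernel in \cite[Lemma 2.7]{BBCS}. The
limit is then $F_4(s_1)$, as asserted in \cite{SI}. The range $0<\g<1$ was
conjectured in \cite{SI}; for earlier results in this range see
\cite{BBCS,DDY,Ch}.

\Proof
As before we may use (\ref{uv}). We apply Lemma \ref{had} with
$\nu=1/(1-\g)$. Now
\begin{equation}
\label{rat4}
 \frac{\nu^2}{\Delta^2}\,\varrho(z,w)\to\frac{\z-\eta}{4\z\eta(\z+\eta)},
 \qquad\frac\Delta{\nu^2}\,\sigma(w)\to2\eta,
\end{equation}
and the product of the two limits is $1/(\z+\eta)-1/(2\z)$. By
(\ref{double}), (\ref{dict}) and (\ref{Tlim}),
\[
 \nu^2D\to\cD_4,\qquad\Delta S\to\cS_4,\qquad
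 \frac{\Delta^2}{\nu^2}\,\theta_{k,x}^\T Q\theta_{l,y}\to\Wr_+(v,\tilde v),
\]
for the moment without the rule at the origin. If $\t_k+\t_l>0$, then
(\ref{gauss}) on the unit circle and (\ref{airy2}) give
\begin{equation}
\label{E4}
 \frac{\Delta^2}{\nu^2}E
 =\frac{\Delta^2}{\nu^2}\oint\sigma(z)\frac{R_{p_k^*}(z)}{R_{p_l}(z)}
 z^{y-x}\frac{dz}z
 \to2\partial_Y\cN_{\t_k+\t_l}(X-Y)=\Wr_\R(v,\tilde v),
\end{equation}
and the left hand side is uniformly bounded. Hence
$\Delta^2\nu^{-2}I\to\Wr_-(v,\tilde v)$, and the bounds (\ref{bounds})
hold. This proves the theorem for $\t_1>0$.

Let $\t_1=0$, so that $p_1=(N,N)$ and $\psi_{1,x}=\phi_{1,x}$. The only
obstacle is the block $E_{11}$, which has no limit. We avoid it by
expanding the first middle factor of (\ref{ratio}) differently. By
(\ref{inv}) and (\ref{eps}),
\begin{equation}
\label{flat}
 \e-\Pi_{p_1}(g_1)^\T\e\,\Pi_{p_1}(g_1)
 =R_{p_1}^\T(\e-\chi_{g_1}\e\chi_{g_1})R_{p_1}
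 =\sum_{x>g_1}\theta^\flat_x\wedge\phi_{1,x},
\end{equation}
where
\[
 \theta^\flat_x=\sum_{s\ge1}\g^{s-1}(\phi_{1,x-s}-\phi_{1,x}).
\]
The subtracted terms do not affect the wedge product.

In the term $k=1$ of (\ref{ratio}), use as middle factor the sum
(\ref{flat}) cut off at $x\le n$. This does not change the limit of
$F^\T WF$ as $n\to\infty$. The new factor has the form (\ref{middle}),
with $\theta^\flat_x$ in place of $\theta_{1,x}$ and with $E_{11}=0$. The
rest of the proof of Proposition \ref{det} does not involve $\Pi_1$. So
that proposition remains true after these two replacements, where now
$E_{1l}=\Theta_1^\T\Psi_l=-(E_{l1})^\T$ for $l>1$.

By (\ref{hats}), $\hat\theta^\flat_x=\sigma^\flat\hat\psi_{1,x}$, with
\[
 \sigma^\flat(w)=\frac{w-1}{(1-\g)(1-\g w)},\qquad
 \frac\Delta{\nu^2}\,\sigma^\flat(w)\to\eta .
\]
This is half of the limit for $\sigma$. Formulas (\ref{double}) and
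(\ref{E4}), and the bounds, apply to $\sigma^\flat$ just as to $\sigma$.
Thus $v$ and $\tilde v$ are halved at the origin. In the block $k=l=1$
only $-\Wr_+$ remains of the limit of $\Delta^2\nu^{-2}I$, since
$E_{11}=0$. Lemma \ref{had} completes the proof.
\qed

\section{Discussions}
\label{discussions}
We indicate where the argument saves work. The identities
(\ref{bulkmove}) and (\ref{wallmove}) take the place of the multi-layer
model or the RSK correspondence, together with the Karlin-McGregor and de
Bruijn formulas. Compared with the verification in \cite{CZ}, there is no
generator and no trace class estimate, and uniqueness reduces to the fact
that a bounded solution of $\beta(g)=q_p\beta(g-1)$ on $\Z$ vanishes.
Lemma \ref{inverse} replaces the inversion of an infinite matrix. Since
the columns of $F$ are summable, the case $\g=1$ needs no regularization.
In the scaling limit no contour is moved across a pole. Finally,
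(\ref{flat}) removes the singular block before the limit is taken, so the
cancellations analyzed in \cite[Section 5]{BBCS} never arise.

The works cited above prove more in other directions. They treat the
critical window around $\g=1$ \cite{BBCS,BBNV}, whole line ensembles
\cite{DY,DSY,DDY} and general initial conditions \cite{CZ,Ch}. We have
considered only the finite dimensional laws of the discrete droplet near
the origin, for fixed $\g\le1$. The supplementary statements of \cite{SI}
on the bulk and on the continuous model are not treated here.

\section{Conclusion}
\label{conclusion}
The joint distribution function of the heights of the discrete PNG
droplet in a half space is a ratio of two finite Pfaffians, and this can
be checked by removing one nucleation at a time. From this formula we
have derived the orthogonal-unitary limit for $\g=1$ (Theorem \ref{orth})
and the symplectic-unitary limit for $0\le\g<1$ (Theorem \ref{symp}), for
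any finite number of points near the origin. The origin itself is
included, with the kernel defined there as in the two theorems.

\end{document}
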